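# The exact minimax risk for time-dependent drift potentials on a fixed observation schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ independent trajectories of an overdamped Langevin diffusion are recorded at finitely many fixed, possibly irregular times. We show that a smooth, spatially periodic, time-dependent drift potential can be estimated consistently over the whole horizon, although nothing is observed between these times. We also find the exact asymptotic risk. Over a Sobolev ball of radius $R$ on which the drift has $s\ge d+5$ derivatives, the minimax mean squared error is $(1+o(1))R^2(\sigma^2\Delta t/(4\log N))^s$ in every dimension $d$, where $\Delta t$ is the longest gap. The proof identifies the modulus of continuity of the underlying nonlinear parabolic inverse problem, including its constant. Neither the potential nor the gaps need to be small.

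## 1 Introduction

The unknown in this paper is the potential $U$ of the diffusion
$$dX_t=\nabla U(t,X_t)\,dt+\sigma\,dW_t,\qquad t\in[0,T],\tag{1}$$
in $\mathbb R^d$, with $\sigma>0$ known. The data are $N$ independent trajectories, recorded at times $0=t_0<\dots<t_K=T$. We ask how well $\nabla U$ can be recovered when $N\to\infty$ while the schedule stays fixed.

Nakano [14] introduced a Galerkin estimator for this experiment in order to avoid the Euler–Maruyama bias on coarse and irregular records. For time-dependent $U$ it retains a quadrature error, which is removed by letting $\Delta t=\max_j(t_j-t_{j-1})$ tend to zero. Yi, Balakrishnan and Mena [17] proved that a time-grid error is unavoidable for independent snapshots and for deterministic trajectories. Della Maestra and Hoffmann [8] estimate time-dependent drifts from continuous records. The fixed-lag theory of [10, 15] assumes time homogeneity.

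For diffusion trajectories the error has no floor. Our main result, Theorem 12, states that for periodic potentials
$$\inf_{\hat b}\ \sup_{\|U\|_{H^{s+1}}\le R}\mathbb E\|\hat b-\nabla U\|_{L^2}^2=(1+o(1))\,R^2\Bigl(\frac{\sigma^2\Delta t}{4\log N}\Bigr)^{s}.\tag{2}$$
It holds even with only two observation times. Behind (2) is a sharp resolution limit. On a gap of length $\tau$, spatial frequencies up to any fixed fraction of $2\sqrt{\log N/(\sigma^2\tau)}$ are recovered with negligible error. Just above that frequency, some potentials cannot be distinguished from their negatives.

The closest analytic work concerns initial-to-final inverse problems. Caro and Ruiz [7] proved uniqueness of a time-dependent Schrödinger potential, and Alberola, Aroua and Caro [2] proved it for the heat equation. Both results require $d\ge2$ and super-exponential decay. Cañizares and Zacharopoulos [6] give stability estimates for the Schrödinger problem. The uniqueness theorems exclude periodic potentials, so we prove the uniqueness statements that we need. Our contribution is the quantitative theory built on them. Logarithmic stability and instability are familiar from the Calderón problem [3, 13], and exact constants are known in linear severely ill-posed problems such as supersmooth deconvolution [9]. We know of no earlier matching bounds for the present problem.

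Section 2 sets up the experiment and the estimator. Section 3 proves the stability theorem and (2). Section 4 discusses their scope.

## 2 Methods

### 2.1 Inverse problem formulation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $Q_\tau=(0,\tau)\times\mathbb T^d$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. We use the norm
$$\|U\|_{H^l(Q_\tau)}^2=\sum_{i=0}^l\int_{Q_\tau}|\nabla_{t,x}^iU|^2,$$
where $|\cdot|$ is the Euclidean norm of the full derivative tensor. The standing hypotheses are as follows.

- **(H1)** $d\ge1$, $s\ge d+5$ is an integer, and $U\in\mathcal P:=\{U\text{ real}:\|U\|_{H^{s+1}(Q_T)}\le R\}$.
- **(H2)** $X_0$ is independent of $W$ and has a fixed law. Modulo $2\pi$, this law has a strictly positive density in $H^{d+1}(\mathbb T^d)$.

Positions are recorded in $\mathbb R^d$, as in (1). The minimax risk is
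$$\mathcal R_N=\inf_{\hat b}\sup_{U\in\mathcal P}\mathbb E_U\|\hat b-\nabla U\|^2_{L^2(Q_T)},$$
with the infimum over all estimators based on the $X^{(i)}_{t_j}$. Put $\tau_j=t_j-t_{j-1}$.

We write the proofs for $\sigma=1$. The substitution $t\mapsto\sigma^2t$, $U\mapsto U/\sigma^2$ reduces to this case. It multiplies the gaps by $\sigma^2$, and it rescales the loss and the purely spatial terms of the squared norm by a common factor. The weights of the other terms play no role below.

Throughout, $m=d+2$. We use freely that $H^l(Q_\tau)$ and $H^{l-1}(\mathbb T^d)$ are algebras for $l\ge m$, that $H^l(Q_\tau)\subset C([0,\tau];H^{l-1})$, and that $H^s(Q_\tau)\subset C^4$.

**Example 1 (Marginals do not suffice).** Let $X_0$ be uniform modulo $2\pi$, and let $\chi$ be a small smooth function supported inside one gap. The drift
$$-\frac{(\chi'(t)+\chi(t)/2)\sin x_1}{1+\chi(t)\cos x_1}\,e_1$$
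is the gradient of a periodic potential. By the Fokker–Planck equation, $X_t$ modulo $2\pi$ has density proportional to $1+\chi(t)\cos x_1$. At the observation times this is the same as for $U=0$. With a periodic basis, the estimator of [14] therefore has the same large-sample limit under both potentials.

### 2.2 The running cost and the transition density

Fix one gap and shift it to $[0,\tau]$. The running cost associated with $U$ in [14] is
$$\Phi_U=\partial_tU+\tfrac12\Delta U+\tfrac12|\nabla U|^2 .$$
By Girsanov's theorem and Itô's formula, the path started at $x$ has density
$$G_U(x)=\exp\Bigl(U(\tau,x+W_\tau)-U(0,x)-\int_0^\tau\Phi_U(t,x+W_t)\,dt\Bigr)\tag{3}$$
with respect to the law of $x+W$. Hence the transition density over the gap is
$$p_U(x,y)=e^{U(\tau,y)-U(0,x)}q_U(x,y).\tag{4}$$
Here $q_U$ is the Feynman–Kac kernel of the forward and backward equations
$$\partial_tu=\tfrac12\Delta u-\Phi_Uu,\qquad-\partial_tw=\tfrac12\Delta w-\Phi_Uw,\tag{5}$$
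so that $u(\tau,y)=\int u(0,x)q_U(x,y)\,dx$ and $w(0,x)=\int q_U(x,y)w(\tau,y)\,dy$. If $g_t$ denotes the $N(0,tI)$ density, then $p_U(x,y)\asymp g_\tau(y-x)$ uniformly on bounded subsets of $H^{s+1}$.

We measure transition densities in a weak norm. Let $\mathcal H_\tau$ be the Hilbert space of functions $\phi(x,\eta)$ on $\mathbb T^d\times\mathbb R^d$ with finite norm
$$\|\phi\|_{\mathcal H_\tau}=\|e^{-|\eta|^2/(8\tau)}\phi\|_{H^{d+1}(\mathbb T^d\times\mathbb R^d)}.$$
Sobolev embedding gives
$$|\phi(x,\eta)|\le Ce^{|\eta|^2/(8\tau)}\|\phi\|_{\mathcal H_\tau}.\tag{6}$$
Define $P_U\phi(x)=\int\phi(x,y-x)p_U(x,y)\,dy$ and
$$D(U_1,U_2)=\sup_{\|\phi\|_{\mathcal H_\tau}\le1}\Bigl|\int_{\mathbb T^d}(P_{U_1}\phi-P_{U_2}\phi)\,dx\Bigr| .$$

For $Z=U_1-U_2$, introduce the measure on $\mathbb R\times\mathbb T^d$
$$F=(\Phi_{U_1}-\Phi_{U_2})\mathbf 1_{(0,\tau)}+(e^{Z(0,\cdot)}-1)\,\delta_{t=0}-(e^{Z(\tau,\cdot)}-1)\,\delta_{t=\tau}.\tag{7}$$
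We call $(u,w)$ a *Bloch pair* with exponent $\zeta\in\mathbb C^d$ if

- $u$ solves the forward equation for $U_1$, and $w$ solves the backward equation for $U_2$;
- $e^{-\zeta\cdot x}u$ and $e^{\zeta\cdot x}w$ are periodic, continuous, and in $H^1(Q_\tau)\cap L^2(0,\tau;H^2)$.

**Proposition 2 (Integral inequality).** *Let $U_1,U_2$ lie in a bounded subset of $H^{s+1}(Q_\tau)$. For a Bloch pair with $u(0)=e^{\zeta\cdot x}a$ and $w(\tau)=e^{-\zeta\cdot x}a'$,*
$$|\langle F,uw\rangle|\le C\langle\zeta\rangle^{d+1}e^{2\tau|\operatorname{Re}\zeta|^2}\|a\|_{H^{d+1}}\|a'\|_{H^{d+1}}\,D(U_1,U_2).\tag{8}$$

*Proof.* Put $\phi(x,\eta)=(e^{U_1}u)(0,x)\,(e^{-U_2}w)(\tau,x+\eta)$. The integrand $\phi(x,y-x)p_{U_i}(x,y)$ is invariant under a common lattice shift of $x$ and $y$, so either variable may be restricted to the period cell. By (4),
$$\int_{\mathbb T^d}(P_{U_1}\phi-P_{U_2}\phi)=\Bigl[\int_{\mathbb T^d}e^Zuw\Bigr]_{t=0}^{t=\tau}.$$
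Since $w\nabla u-u\nabla w$ is periodic, $\frac d{dt}\int uw=-\int(\Phi_{U_1}-\Phi_{U_2})uw$. The right side above therefore equals $-\langle F,uw\rangle$.

Now $\phi$ is $e^{-\zeta\cdot\eta}$ times a function whose $H^{d+1}(\mathbb T^{2d})$ norm is at most $C\|a\|_{H^{d+1}}\|a'\|_{H^{d+1}}$. Completing the square in $e^{-\zeta\cdot\eta-|\eta|^2/(8\tau)}$ gives (8). ∎

### 2.3 Algorithm

Let $\Pi_\kappa$ be the projection onto spatial Fourier modes $|k|\le\kappa$. Write $P^j_U$ and $D_j$ for the objects of §2.2 on the $j$th gap.

> **Algorithm 1 (Conditional moment fit with spectral cutoff).**
>
> **Input:** the trajectories, $s$, $R$, and $\vartheta\in(0,1)$.
>
> 1. For $U'\in\mathcal P$, set
> $$\Gamma_N(U')=\max_j\sup_{\|\phi\|_{\mathcal H_{\tau_j}}\le1}\Bigl|\frac1N\sum_{i=1}^N\Bigl[\phi\bigl(X^{(i)}_{t_{j-1}},X^{(i)}_{t_j}-X^{(i)}_{t_{j-1}}\bigr)-P^j_{U'}\phi\bigl(X^{(i)}_{t_{j-1}}\bigr)\Bigr]\Bigr|.$$
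> 2. Choose $\hat U\in\mathcal P$ with $\Gamma_N(\hat U)\le\inf_{\mathcal P}\Gamma_N+N^{-1/2}$.
> 3. On $(t_{j-1},t_j)$ return $\hat b=\Pi_{\kappa_j}\nabla\hat U$, where $\kappa_j=2\vartheta\sqrt{\log N/\tau_j}$.

The criterion is continuous in $U'$ by (3), so $\hat U$ can be chosen measurably from a countable dense subset of $\mathcal P$. The initial law is not used.

## 3 Theoretical analysis

Section 3.1 shows that $\nabla U\mapsto p_U$ and its linearization are injective. Section 3.2 constructs solutions that probe single frequencies. These are combined in §3.3, and §3.4 derives the risk.

### 3.1 Rigidity of the endpoint map

The first lemma is an operator-norm version of logarithmic convexity, in the spirit of Agmon and Nirenberg [1].

**Lemma 3 (Three-lines bound).** *Let $A$ be self-adjoint on a complex Hilbert space. Let $S(t)$ and $G(t)$, $0\le t\le\tau$, be uniformly bounded, weakly measurable families of operators. Suppose that $S'=[A,S]+G$, in the sense that for $a,b\in\operatorname{dom}A$ the function $(Sa,b)$ is absolutely continuous with derivative $(Sa,Ab)-(SAa,b)+(Ga,b)$. If $\|G(t)\|\le M\|S(t)\|+B$ with $M\ge1$, then*
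$$\sup_t\|S(t)\|\le C(M,\tau)\bigl(\|S(0)\|+\|S(\tau)\|+B\bigr).$$

*Proof.* Put $\gamma=4\pi M^2$, $\mu=\sup_te^{2\gamma t^2}\|S(t)\|$ and $B'=e^{2\gamma\tau^2}B$. Fix $t_*\in[0,\tau]$ and unit vectors $a,b\in\operatorname{dom}A$. On the strip $z=t+i\theta$, $0\le t\le\tau$, define
$$\varphi(z)=e^{\psi(z)}\bigl(S(t)e^{-i\theta A}a,\,e^{-i\theta A}b\bigr),\qquad\psi(z)=2\gamma t_*^2+4\gamma t_*(z-t_*)+\gamma(z-t_*)^2 .$$
Then $\operatorname{Re}\psi=2\gamma t^2-\gamma|z-t_*|^2$, and $\varphi$ is bounded and locally Lipschitz. The commutator cancels in $\bar\partial\varphi=\frac12(\partial_t+i\partial_\theta)\varphi$, so
$$|\bar\partial\varphi|\le\tfrac12(M\mu+B')e^{-\gamma|z-t_*|^2}.$$
Let $\varphi_1$ be the Cauchy transform of $\bar\partial\varphi$ over the strip. It is continuous, and by rearrangement
$$|\varphi_1|\le\frac{M\mu+B'}{2\pi}\int_{\mathbb C}\frac{e^{-\gamma|z|^2}}{|z|}=\frac{M\mu+B'}{4M}.$$
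The function $\varphi-\varphi_1$ is bounded and continuous on the closed strip and holomorphic inside. The maximum principle gives
$$|\varphi(t_*)|\le e^{2\gamma\tau^2}\max(\|S(0)\|,\|S(\tau)\|)+\tfrac12(\mu+B').$$
Take the supremum over $t_*,a,b$ and absorb $\mu/2$. ∎

We also use the classical backward uniqueness theorem [4]. If $u\in H^1(0,\tau;L^2(\mathbb R^d))\cap L^2(0,\tau;H^2(\mathbb R^d))$ satisfies $\|\partial_tu-\frac12\Delta u\|_{L^2}\le C\|u\|_{H^1}$ for almost every $t$, and $u(\tau)=0$, then $u\equiv0$. By parabolic regularity away from the initial time, it applies to $L^2$ solutions of heat equations with bounded lower-order coefficients.

**Proposition 4 (Rigidity).** *Let $V_1,V_2,E\in L^\infty((0,\tau)\times\mathbb R^d)$ and $f,g\in L^\infty(\mathbb R^d)$ be real. For $h\in L^2(\mathbb R^d)$ let*
$$\begin{aligned}\partial_tu&=(\tfrac12\Delta-V_1)u,&u(0)&=h,\\ \partial_ty&=(\tfrac12\Delta-V_2)y+Eu,&y(0)&=fh.\end{aligned}$$
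*Suppose that $y(\tau)=gu(\tau)$ for every $h$. Then there is a Lipschitz function $r(t)$ such that*
$$f=r(0),\qquad g=r(\tau),\qquad E=r'+(V_2-V_1)r .$$

*Proof.* Step (i). We show that $\|y(t)\|_{L^2}\le C\|u(t)\|_{L^2}$, where $C$ depends only on $\tau$ and the five sup norms.

Let $A=\frac12\Delta$. Let $P(t,t')$ be the propagator of the first equation, put $\mathcal K=P(\tau,0)$, and write $y(t)=Y(t)h$. For $\lambda>0$ set
$$\mathcal K_\lambda=(\mathcal K^*\mathcal K+\lambda)^{-1}\mathcal K^*,\qquad S_1(t)=P(t,0)\mathcal K_\lambda P(\tau,t),\qquad S_2(t)=Y(t)\mathcal K_\lambda P(\tau,t).$$
Duhamel's formula gives, in the sense of Lemma 3,
$$S_1'=[A,S_1]-V_1S_1+S_1V_1,\qquad S_2'=[A,S_2]-V_2S_2+S_2V_1+ES_1 .$$
The endpoint values of $S_1$ are the contractions $\mathcal K_\lambda\mathcal K$ and $\mathcal K\mathcal K_\lambda$. By hypothesis, those of $S_2$ are $f\mathcal K_\lambda\mathcal K$ and $g\mathcal K\mathcal K_\lambda$. Applying Lemma 3 to $S_1$ and then to $S_2$ bounds $\|S_2(t)\|$ uniformly in $\lambda$.

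By backward uniqueness $\mathcal K$ is injective. Hence $S_2(t)u(t)=Y(t)\mathcal K_\lambda\mathcal Kh\to y(t)$ as $\lambda\to0$, which proves the bound.

Step (ii). For $v\in\mathbb R^d$ and $h\in C_c^\infty$, apply the Galilean transformation
$$u\mapsto e^{v\cdot x+|v|^2t/2}u(t,x+vt)$$
to both $u$ and $y$. The new pair solves a system of the same form with translated coefficients. The transformation maps $C_c^\infty$ initial data onto itself, so by density the new system satisfies the hypothesis. The sup norms are unchanged. Thus
$$\|e^{v\cdot x}y(t)\|_{L^2}\le C\|e^{v\cdot x}u(t)\|_{L^2},\qquad h\in C_c^\infty,\tag{9}$$
with $C$ independent of $v$.

Step (iii). Fix $t\in(0,\tau)$ and $\rho=e^{c\langle x\rangle}$ with $c\ge0$. The functions $u(t)$, $h\in C_c^\infty$, are dense in $\rho^{-1}L^2$. Indeed, let $\psi\in\rho L^2$ annihilate them. The adjoint solution $w$ with $w(t)=\psi$ then has $w(0)=0$. After time reversal, $w/\rho$ is an $L^2$ solution of a heat equation with bounded lower-order coefficients, so $\psi=0$.

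Consequently $u(t)\mapsto y(t)$ extends to a bounded operator $S$ on $L^2$. Approximating with $c=|v|$ and using (9) and Fatou's lemma, we get
$$\|e^{v\cdot x}S\phi\|_{L^2}\le C\|e^{v\cdot x}\phi\|_{L^2}$$
for all compactly supported $\phi\in L^2$. Let $v\to\infty$ in each of the $2d$ coordinate directions. This shows that if $\phi$ is supported in a closed dyadic cube, so is $S\phi$. Hence $S$ commutes with the indicators of dyadic cubes, and therefore with $L^\infty$. It follows that $S$ is multiplication by a function $r(t,\cdot)$ with $|r|\le C$.

Step (iv). Let $(u_0,y_0)$ correspond to a nonzero $h_0\ge0$ in $C_c^\infty$. Then $u_0>0$ for $t>0$, and $r=y_0/u_0$. By interior regularity, $\partial_tr$ and $\nabla^2r$ are locally in $L^p$ for every finite $p$, and $\nabla r$ is continuous. Substituting $y=ru$ gives
$$\nabla r\cdot\nabla u=\bigl(\partial_tr-\tfrac12\Delta r+(V_2-V_1)r-E\bigr)u.\tag{10}$$
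Comparing with $u=u_0$ yields $\nabla r\cdot\nabla(u/u_0)=0$, everywhere by continuity.

For almost every $t$ we have $r(t)\in H^2_{\rm loc}$. For such $t$ and $\chi\in C_c^\infty$, integration by parts gives $\int(u/u_0)\operatorname{div}(\chi\nabla r)\,dx=0$. By density, $\operatorname{div}(\chi\nabla r)=0$. Integrating against $x_i$ gives $\int\chi\,\partial_ir=0$, so $\nabla r=0$.

Now (10) is the asserted equation, and it shows that $r$ is Lipschitz. The endpoint values follow from the $L^2$ continuity of $u$ and $y$ in $t$. ∎

**Corollary 5 (Uniqueness).** *If $U_1,U_2\in H^{s+1}(Q_\tau)$ and $p_{U_1}=p_{U_2}$, then $\nabla U_1=\nabla U_2$.*

*Proof.* By (4), Proposition 4 applies with $V_i=\Phi_{U_i}$, $E=0$, $f=e^{Z(0,\cdot)}$ and $g=e^{Z(\tau,\cdot)}$. The function $r$ is positive, since it solves a homogeneous linear equation with $r(0)>0$. Thus
$$\partial_tZ+\tfrac12\Delta Z+\tfrac12\nabla(U_1+U_2)\cdot\nabla Z=\Phi_{U_1}-\Phi_{U_2}=r'/r,\qquad Z(\tau,\cdot)=\log r(\tau).$$
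The unique periodic solution is $Z=\log r(t)$. ∎

### 3.2 Exponential solutions

We use complex geometrical optics solutions, following Sylvester and Uhlmann [16] and, for parabolic equations, Isakov [12]. For a periodic potential a large exponent does not make the remainder small, because the exponent can resonate with the lattice. We avoid resonances by averaging over exponents, an idea used for the Calderón problem by Haberman and Tataru [11].

**Lemma 6 (Uniform solvability).** *Let $\|\Phi\|_{H^m(Q_\tau)}\le M$, $\zeta\in\mathbb C^d$ and $G\in H^m(Q_\tau)$. For either sign, the equation*
$$(\pm\partial_t-\tfrac12\Delta-\zeta\cdot\nabla+\Phi)r=G$$
*has a solution with $\|r\|_{H^m(Q_\tau)}\le C(d,M,\tau)\|G\|_{H^m(Q_\tau)}$.*

*Proof.* By time reversal it suffices to treat the plus sign. Extend $\Phi$ and $G$ boundedly to $H^m(\mathbb R\times\mathbb T^d)$. For $\gamma\ge1$ put
$$L_0=\partial_t+\gamma t-\tfrac12\Delta-\zeta\cdot\nabla,\qquad L=L_0+\Phi .$$
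The spatial part of $L_0$ is a Fourier multiplier, so $[L_0,L_0^*]=2\gamma$. Hence $\|L_0^*y\|\ge\sqrt{2\gamma}\|y\|$ in $L^2$ for Schwartz functions $y$.

Let $J$ be the space-time multiplier $(1+\gamma^{-2}|\xi|^2)^{-m/2}$. Differentiating its symbol gives $\|[J,\gamma t]y\|\le m\|Jy\|$. Also, $\|J^{-1}y\|\asymp\|y\|+\gamma^{-m}\|y\|_{H^m}$ uniformly in $\gamma$, and multiplication by $\Phi$ is bounded in this norm. By duality, $\|J\bar\Phi y\|\le C_1\|Jy\|$ with $C_1$ independent of $\gamma$. Therefore
$$\|JL^*y\|\ge(\sqrt{2\gamma}-m-C_1)\|Jy\|\ge\|Jy\|$$
for a large $\gamma$ independent of $\zeta$. The Hahn–Banach theorem provides $\tilde r$ with $L\tilde r=e^{-\gamma t^2/2}G$ and $\|\tilde r\|_{H^m}\le C\|G\|_{H^m}$. Take $r=e^{\gamma t^2/2}\tilde r$ on $Q_\tau$. ∎

For a frequency $\xi=(\omega,k)\in\mathbb R\times\mathbb Z^d$ write $e_\xi=e^{-i\omega t-ik\cdot x}$. For $k\ne0$ put
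$$z(\xi)=\frac{\omega}{|k|}-\frac{i|k|}2 .$$

**Lemma 7 (Nonresonant exponents).** *Let $\Phi=\sum_{l\ne0}\Phi_l(t)e^{il\cdot x}\in H^{m+2}(Q_\tau)$, and define*
$$\beta(\zeta)^2=\sum_{l\ne0}\langle\zeta\cdot l\rangle^{-2}\|\Phi_le^{il\cdot x}\|^2_{H^{m+2}(Q_\tau)}.$$

*(a) For each $\zeta\in\mathbb C^d$, the equations (5) with potential $\Phi$ have solutions*
$$u=e^{\zeta\cdot x+t\zeta\cdot\zeta/2}(1+r),\qquad w=e^{-\bar\zeta\cdot x-t\bar\zeta\cdot\bar\zeta/2}(1+r'),\tag{11}$$
*with $\|r\|_{H^m(Q_\tau)}+\|r'\|_{H^m(Q_\tau)}\le C\beta(\zeta)$.*

*(b) Fix $\delta\in(0,\frac12]$. For each $\xi$ with $k\ne0$ there is $v\in\mathbb R^d$ such that*
$$v\cdot k=\omega,\qquad|v|\le\frac{|\omega|}{|k|}+\delta|z(\xi)|,\qquad\beta(v-ik/2)\le C_\delta|z(\xi)|^{-1/2}.$$

*(c) $\inf_{v\in\mathbb R^d}\beta(v)=0$.*

*Proof.* (a) We must solve $(\partial_t-\frac12\Delta-\zeta\cdot\nabla+\Phi)r=-\Phi$. The function
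$$r_0=\sum_{|\zeta\cdot l|\ge1}\frac{\Phi_le^{il\cdot x}}{i\zeta\cdot l}$$
has $H^{m+2}$ norm at most $\sqrt2\beta(\zeta)$. It leaves the residual
$$(\partial_t-\tfrac12\Delta+\Phi)r_0+\sum_{|\zeta\cdot l|<1}\Phi_le^{il\cdot x},$$
whose $H^m$ norm is at most $C\beta(\zeta)$. Lemma 6 removes the residual. The construction of $r'$ is the same, since $|\bar\zeta\cdot l|=|\zeta\cdot l|$.

(b) Let $v=\omega k/|k|^2+v_\perp$, with $v_\perp$ uniformly distributed in the ball of radius $\delta|z|$ in $k^\perp$. For $d=1$ take $v_\perp=0$. Then $\zeta=v-ik/2=zk/|k|+v_\perp$.

Let $l_\perp$ be the component in $k^\perp$ of a lattice vector $l\ne0$. If $|l_\perp|\le\frac14$, then $|l\cdot k|\ge\frac34|k|$ and so $|\zeta\cdot l|\ge|z|/2$. Otherwise $\operatorname{Re}(\zeta\cdot l)$ has a density bounded by $C/(\delta|z|)$. In both cases $\mathbb E\langle\zeta\cdot l\rangle^{-2}\le C_\delta/|z|$. Summing over $l$ gives $\mathbb E\beta(\zeta)^2\le C_\delta/|z|$, so a suitable $v_\perp$ exists.

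(c) Let $v\to\infty$ in a direction orthogonal to no nonzero lattice vector, and use dominated convergence. ∎

For $\zeta=v-ik/2$ with $v\cdot k=\omega$, the solutions (11) satisfy
$$uw=e_\xi(1+r)(1+r').\tag{12}$$

### 3.3 Sharp stability

Let $\hat F(\xi)=\langle F,e_\xi\rangle$, and define
$$\Lambda(\xi)=\langle k\rangle+\frac{|\omega|}{\langle k\rangle},\qquad\|F\|_{\mathcal X^a}=\|\Lambda^a\hat F\|_{L^2(\mathbb R\times\mathbb Z^d)},\qquad\mathcal MF(\xi)=\|e_\xi F\|_{H^{-m}(\mathbb R\times\mathbb T^d)}.$$
For $k\ne0$ we have
$$|z(\xi)|\asymp\Lambda(\xi),\qquad\bigl|i\omega-\tfrac12|k|^2\bigr|=|k|\,|z(\xi)|.\tag{13}$$
Direct computation gives the following facts.

- $\mathcal X^{-1}\subset H^{-1}(\mathbb R\times\mathbb T^d)$.
- $\partial_t+\frac12\Delta$ is bounded from $L^2(\mathbb R;H^1)$ to $\mathcal X^{-1}$.
- $\|f\delta_{t=t_*}\|_{\mathcal X^{-1}}\le C\|f\|_{L^2(\mathbb T^d)}$.

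Moreover, $\Lambda(\xi+\xi')\le C\langle\xi'\rangle\Lambda(\xi)$, and $(\mathcal MF)^2$ is comparable to the convolution of $|\hat F|^2$ with $\langle\cdot\rangle^{-2m}$. Hence
$$\|\Lambda^a\mathcal MF\|_{L^2}\le C\|F\|_{\mathcal X^a}\qquad\text{for }|a|<m-\tfrac{d+1}2=\tfrac{d+3}2.\tag{14}$$

**Theorem 8 (Stability below the resolution limit).** *Let $\mathcal B\subset H^{s+1}(Q_\tau)$ be bounded, let $\vartheta\in(0,1)$, and put $\kappa=\vartheta\sqrt{8\log(1/\varepsilon)/\tau}$. Then, as $\varepsilon\to0$,*
$$\sup\bigl\{\|\Pi_\kappa\nabla(U_1-U_2)\|_{L^2(Q_\tau)}:\ U_1,U_2\in\mathcal B,\ D(U_1,U_2)\le\varepsilon\bigr\}=o(\kappa^{-s}).$$

*Proof.* Suppose not. Then there are $\varepsilon_n\to0$ and pairs $U_{1,n},U_{2,n}\in\mathcal B$ with $D\le\varepsilon_n$ whose differences $Z_n$ satisfy
$$\alpha_n:=\|\nabla Z_n\|_{L^2}\ge\|\Pi_{\kappa_n}\nabla Z_n\|_{L^2}\ge c\,\kappa_n^{-s}.\tag{15}$$
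We pass to subsequences freely. Fix $\delta\in(0,\frac12]$ such that $c_0:=1-\vartheta^2(1+64\delta^2)>0$.

Step (i): normalization. Subtracting a function of $t$ from $U$ changes neither $\nabla U$ nor $p_U$. We may therefore assume, for all potentials involved, that $U(0,\cdot)$ and every $\Phi_U(t,\cdot)$ have zero spatial mean. The potentials remain bounded in $H^{s+1}$.

By compactness, $U_{1,n}$ and $U_{2,n}$ converge in $H^s$ to limits in $H^{s+1}$. By (3) the limits have the same transition density. Corollary 5 and the normalization show that they coincide. Call the common limit $U$, and put $\Phi=\Phi_U\in H^{m+2}$. Then $\alpha_n\to0$ and
$$\eta_n:=\max_i\|\Phi_{U_{i,n}}-\Phi\|_{H^{m+1}}\to0 .$$

With $b_n=\frac12\nabla(U_{1,n}+U_{2,n})$ we have
$$\Phi_{U_{1,n}}-\Phi_{U_{2,n}}=(\partial_t+\tfrac12\Delta+b_n\cdot\nabla)Z_n .$$
Taking spatial means shows that the mean of $Z_n$ is $O(\alpha_n)$. Poincaré's inequality then gives $\|Z_n\|_{L^2}\le C\alpha_n$. By the Gagliardo–Nirenberg inequality,
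$$\|Z_n\|_\infty^2\le C\alpha_n^{2-(d+1)/(s+1)}=o(\alpha_n).$$

Let $F_n$ be the measure (7), and put $\mathsf F_n=F_n/\alpha_n$ and $\mathsf Z_n=Z_n\mathbf 1_{(0,\tau)}/\alpha_n$. On $\mathbb R\times\mathbb T^d$,
$$\mathsf F_n=(\partial_t+\tfrac12\Delta+b_n\cdot\nabla)\mathsf Z_n+\mathsf E_n,\qquad\|\mathsf E_n\|_{\mathcal X^{-1}}\to0,\tag{16}$$
because $\mathsf E_n$ consists of the two boundary terms with coefficient $(e^{Z_n}-1-Z_n)/\alpha_n$. We may thus assume that $\mathsf Z_n\rightharpoonup\mathsf Z$ in $L^2(\mathbb R;H^1)$ and that
$$\mathsf F_n\rightharpoonup\mathsf F=(\partial_t+\tfrac12\Delta+\nabla U\cdot\nabla)\mathsf Z\quad\text{in }\mathcal X^{-1}.$$

Step (ii): one frequency. For each $\xi$ with $k\ne0$, choose $\zeta=v-ik/2$ and $r,r'$ by Lemma 7, applied to the limit $\Phi$. Put $\rho_\xi=r+r'+rr'$, so that $\|\rho_\xi\|_{H^m}\le C|z|^{-1/2}$.

Apply Lemma 6 with potential $\Phi_{U_{1,n}}$ and right side $(\Phi-\Phi_{U_{1,n}})(1+r)$, and treat $r'$ in the same way. This gives a Bloch pair of the form (11) for $(U_{1,n},U_{2,n})$. Its remainders differ from $r,r'$ by at most $C\eta_n$ in $H^m$, uniformly in $\xi$.

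Since $\bar\zeta=\zeta+ik$ and $\operatorname{Re}(\zeta\cdot\zeta)\ge-|k|^2/4$, the factors in (8) satisfy $\|a\|\le C$ and $\|a'\|\le C\langle k\rangle^{d+1}e^{\tau|k|^2/8}$. Extend the remainders to $H^m(\mathbb R\times\mathbb T^d)$. Then (8) and (12) give
$$\bigl|\hat{\mathsf F}_n(\xi)+\langle\mathsf F_n,e_\xi\rho_\xi\rangle\bigr|\le C\eta_n\,\mathcal M\mathsf F_n(\xi)+C\frac{\varepsilon_n}{\alpha_n}\langle\zeta\rangle^{2d+2}e^{2\tau|v|^2+\tau|k|^2/8}.\tag{17}$$

Step (iii): regularity of the limit. By (15), $\varepsilon_n/\alpha_n\to0$. Letting $n\to\infty$ in (17) at fixed $\xi$ gives
$$|\hat{\mathsf F}(\xi)|\le C\Lambda(\xi)^{-1/2}\mathcal M\mathsf F(\xi),\qquad k\ne0.\tag{18}$$

The same argument with $\xi=0$ and real $\zeta=v$ gives $|\hat{\mathsf F}(0)|\le C\beta(v)$. Hence $\hat{\mathsf F}(0)=0$ by Lemma 7(c). By (7) and Step (i), the spatial mean of $\mathsf F$ is a multiple of $\delta_{t=\tau}$. It therefore vanishes, and (18) holds for all $\xi$.

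By (14) and (18), $\mathsf F\in\mathcal X^a$ implies $\mathsf F\in\mathcal X^{a+1/2}$ whenever $|a|<(d+3)/2$. Starting from $a=-1$, we reach $\mathsf F\in\mathcal X^{(d+3)/2}$. Since
$$\sum_k\int\Lambda^{-d-3}\,d\omega\le C\sum_k\langle k\rangle^{-d-1}<\infty,$$
the transform $\hat{\mathsf F}$ is integrable. Thus $\mathsf F$ is a bounded continuous function supported in $0\le t\le\tau$.

Step (iv): the limit vanishes. Fix $\theta\in\mathbb R^d$ and a smooth periodic $a'$. Let $(u_n,w_n)$ be the Bloch pair for $(U_{1,n},U_{2,n})$ with $u_n(0)=e^{i\theta\cdot x}$ and $w_n(\tau)=e^{-i\theta\cdot x}a'$. Let $(u,w)$ be the corresponding pair for $(U,U)$.

The running costs converge in $C([0,\tau];H^m)$. By Duhamel's formula and the equations, $u_nw_n\to uw$ in $H^1(Q_\tau)$. By (8), $\langle\mathsf F_n,u_nw_n\rangle\to0$. Hence $\int_{Q_\tau}\mathsf Fuw=0$.

As $a'$ is arbitrary, the solution of
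$$\partial_ty=(\tfrac12\Delta-\Phi)y+\mathsf Fu,\qquad y(0)=0,$$
has $y(\tau)=0$. Superposition in $\theta$ extends this to Schwartz initial data $u(0)$, and continuity extends it to $L^2(\mathbb R^d)$.

Proposition 4, with $V_1=V_2=\Phi$, $E=\mathsf F$ and $f=g=0$, now shows that $\mathsf F$ depends on $t$ only. Its spatial mean is zero, so $\mathsf F=0$. Then $\mathsf Z$ solves a homogeneous backward parabolic equation and vanishes for $t>\tau$. The energy inequality gives $\mathsf Z=0$.

Step (v): the resolved frequencies. Let
$$\Omega_n=\{\xi:\ 0<|k|\le\kappa_n,\ |\omega|\le\delta\kappa_n|k|\}.$$
On $\Omega_n$ we have $|z|\le\kappa_n$ and $|v|\le2\delta\kappa_n$. Therefore
$$\varepsilon_ne^{2\tau|v|^2+\tau|k|^2/8}\le\varepsilon_ne^{(1+64\delta^2)\tau\kappa_n^2/8}=\varepsilon_n^{c_0}.$$
The quantities $1/\alpha_n$, $\langle\zeta\rangle$ and $|\Omega_n|$ are bounded by powers of $\kappa_n$. So the last term of (17) tends to zero in $L^2(\Omega_n)$.

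By (13) and (16),
$$|k||\hat{\mathsf Z}_n|\le|z|^{-1}\bigl(|\hat{\mathsf F}_n|+|\widehat{b_n\cdot\nabla\mathsf Z_n}|+|\hat{\mathsf E}_n|\bigr).$$
Insert (17) and use (14) with $a=-1$. For every $L\ge1$ this gives
$$\limsup_n\bigl\||k|\hat{\mathsf Z}_n\bigr\|_{L^2(\Omega_n\cap\{|z|>L\})}\le CL^{-1/2}.$$
On the bounded set $\{|z|\le L\}$, the functions $\hat{\mathsf Z}_n$ are uniformly bounded, and by Step (iv) they tend to zero pointwise. Letting $L\to\infty$, we conclude that
$$\bigl\||k|\hat{\mathsf Z}_n\bigr\|_{L^2(\Omega_n)}\to0.\tag{19}$$

Step (vi): fast temporal frequencies. Let $f\in H^1(0,\tau)$ be extended by zero. Integration by parts and the bound $\|f\|_\infty^2\le C\|f\|_{L^2}\|f\|_{H^1}$ give
$$\int_{|\omega|>L}|\hat f|^2\le C\bigl(L^{-2}\|f\|_{H^1}^2+L^{-1}\|f\|_{L^2}\|f\|_{H^1}\bigr).$$
Apply this to the $k$th mode of $Z_n$ with $L=\delta\kappa_n|k|$, multiply by $|k|^2$, and sum over $k\neq0$. With $\epsilon'_n=\|Z_n\|_{H^1(Q_\tau)}/(\kappa_n\alpha_n)$, the result is
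$$\sum_{k\ne0}\int_{|\omega|>\delta\kappa_n|k|}|k|^2|\hat{\mathsf Z}_n|^2\,d\omega\le C(\epsilon_n'^2+\epsilon'_n).$$
Interpolation gives $\|Z_n\|_{H^1}\le C\alpha_n^{s/(s+1)}$. By (15), $\epsilon'_n\le C\kappa_n^{-1/(s+1)}\to0$.

Together with (19), this proves $\|\Pi_{\kappa_n}\nabla Z_n\|=o(\alpha_n)$. The Sobolev bound gives $\|(I-\Pi_{\kappa_n})\nabla Z_n\|\le C\kappa_n^{-s}$, so $\alpha_n=O(\kappa_n^{-s})$. Hence $\|\Pi_{\kappa_n}\nabla Z_n\|=o(\kappa_n^{-s})$, contradicting (15). ∎

The next proposition shows that the threshold in Theorem 8 cannot be raised.

**Proposition 9 (An invisible change of sign).** *Let $0<t'<\tau/2$, $\chi\in C_c^\infty((t',\tau-t'))$, $\kappa\in\mathbb N$ and $U_\pm=\pm\chi(t)\cos\kappa x_1$. If $\varrho:=e^{-\kappa^2t'/4}\le1/10$, then*
$$\Bigl|\frac{p_{U_+}(x,y)}{p_{U_-}(x,y)}-1\Bigr|\le10\varrho\qquad\text{for all }x,y .$$

*Proof.* Let $M$ be the transition density under $U_+$ from time $t'$ to time $\tau-t'$. Fix $x$ and $y$. The translated potential $U_+(t,\cdot-ae_1)$ has transition density
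$$\Psi(a)=\iint g_{t'}(x'+ae_1-x)\,M(x',y')\,g_{t'}(y-y'-ae_1)\,dx'dy'.$$
Thus $\Psi$ has period $2\pi/\kappa$, with $\Psi(0)=p_{U_+}(x,y)$ and $\Psi(\pi/\kappa)=p_{U_-}(x,y)$.

The formula extends $\Psi$ to an entire function with $|\Psi(a+ib)|\le e^{b^2/t'}\Psi(a)$. Shifting the contour, we find that its Fourier coefficients satisfy
$$|\Psi_l|\le\inf_{b>0}e^{b^2/t'-|l|\kappa b}\,\Psi_0=\varrho^{l^2}\Psi_0 .$$
Hence $|\Psi(a)/\Psi_0-1|\le3\varrho$ for real $a$, and the claim follows. ∎

Fix a nonzero profile $\chi$, and rescale its amplitude so that $\|U_\pm\|_{H^{s+1}}=R$. As $\kappa\to\infty$, the purely spatial derivative of top order dominates the norm. Therefore
$$\|\nabla U_\pm\|_{L^2}=(R+o(1))\kappa^{-s}.\tag{20}$$

**Corollary 10 (Exact modulus of continuity).** *As $\varepsilon\to0$,*
$$\sup\bigl\{\|\nabla U_1-\nabla U_2\|_{L^2(Q_\tau)}:\ \|U_i\|_{H^{s+1}(Q_\tau)}\le R,\ D(U_1,U_2)\le\varepsilon\bigr\}=(2R+o(1))\Bigl(\frac{\tau}{8\log(1/\varepsilon)}\Bigr)^{s/2}.$$

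*Proof.* For the upper bound, combine Theorem 8 with $\|(I-\Pi_\kappa)\nabla U_i\|\le R\kappa^{-s}$, and let $\vartheta\uparrow1$.

For the lower bound, (6) and Proposition 9 give $D(U_+,U_-)\le Ce^{-\kappa^2t'/4}$. Choose the least integer $\kappa$ for which this bound is at most $\varepsilon$. Then use (20) and let $t'\uparrow\tau/2$. ∎

### 3.4 The minimax risk

**Proposition 11 (Root-$N$ fit of the transition densities).** *Under (H1) and (H2), the fit $\hat U$ of Algorithm 1 satisfies*
$$\sup_{U\in\mathcal P}\mathbb E_U\max_jD_j(\hat U,U)^2\le C/N .$$

*Proof.* Step (i). Let $\mu_j$ be the density of $X_{t_{j-1}}$ modulo $2\pi$. It equals $e^Uu$ at time $t_{j-1}$, where $u$ is a periodic solution of the forward equation in (5). Duhamel's formula bounds $\mu_j$ in $H^{d+1}(\mathbb T^d)$, and (3) bounds it below, uniformly over $\mathcal P$. Since
$$H^{d+1}(\mathbb T^d\times\mathbb R^d)=L^2_\eta H^{d+1}_x\cap L^2_xH^{d+1}_\eta,$$
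multiplication by $1/\mu_j(x)$ is uniformly bounded on $\mathcal H_{\tau_j}$. Thus $\max_jD_j(U',U)\le C\,\Gamma(U')$, where
$$\Gamma(U')=\max_j\sup_{\|\phi\|_{\mathcal H_{\tau_j}}\le1}\Bigl|\int(P^j_U\phi-P^j_{U'}\phi)\,\mu_j\,dx\Bigr| .$$

Step (ii). For $U'\in\mathcal P$, the function $G_{U'}$ in (3) is bounded in $H^{d+1}(\mathbb T^d)$, uniformly in the Brownian path. From $P^j_{U'}\phi(x)=\mathbb E[\phi(x,W_{\tau_j})G_{U'}(x)]$ and the Cauchy–Schwarz inequality,
$$\|P^j_{U'}\phi\|_{H^{d+1}}\le C\int g_{\tau_j}(\eta)\|\phi(\cdot,\eta)\|_{H^{d+1}}\,d\eta\le C\|\phi\|_{\mathcal H_{\tau_j}}.$$

Step (iii). Let $\nu_j$ be the law of $(X_{t_{j-1}}\bmod2\pi,\ X_{t_j}-X_{t_{j-1}})$. Let $\hat\nu_j$ and $\hat\mu_j$ be the empirical versions of $\nu_j$ and $\mu_j$. By Step (ii),
$$\sup_{\mathcal P}|\Gamma_N-\Gamma|\le\Xi:=\sum_j\bigl(\|\hat\nu_j-\nu_j\|_{\mathcal H_{\tau_j}^*}+C\|\hat\mu_j-\mu_j\|_{H^{-d-1}}\bigr).$$
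Each term is the norm of a centered mean of independent Hilbert-space-valued variables. Their second moments are uniformly bounded, by (6), the bound $p_U\le Cg_{\tau_j}$ and Sobolev embedding. Hence $\mathbb E\Xi^2\le C/N$. Since $\Gamma(U)=0$, we have $\Gamma(\hat U)\le2\Xi+N^{-1/2}$. ∎

**Theorem 12 (Exact minimax risk).** *Assume (H1) and (H2), and fix any schedule $0=t_0<\dots<t_K=T$ with $K\ge1$. Then*
$$\lim_{N\to\infty}(\log N)^s\,\mathcal R_N=R^2\Bigl(\frac{\sigma^2\Delta t}{4}\Bigr)^s .$$
*Algorithm 1 attains this constant up to the factor $\vartheta^{-2s}$.*

*Proof.* Recall the reduction to $\sigma=1$.

Step (i): upper bound. Put $\varepsilon_N=N^{-1/2}(\log N)^s$. By Proposition 11, the event $\max_jD_j(\hat U,U)>\varepsilon_N$ has probability at most $C(\log N)^{-2s}$. The loss never exceeds $4R^2$, so this event contributes $o((\log N)^{-s})$ to the risk.

On the complement, apply Theorem 8 on each gap with some $\vartheta'\in(\vartheta,1)$. For large $N$ we have $\kappa_j\le\vartheta'\sqrt{8\log(1/\varepsilon_N)/\tau_j}$. Writing $\|\cdot\|_j$ for the $L^2$ norm over the $j$th gap, we obtain, uniformly in $U\in\mathcal P$,
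$$\begin{aligned}\|\hat b-\nabla U\|^2&=\sum_j\|\Pi_{\kappa_j}\nabla(\hat U-U)\|_j^2+\sum_j\|(I-\Pi_{\kappa_j})\nabla U\|_j^2\\&\le o\bigl((\log N)^{-s}\bigr)+R^2\bigl(\min_j\kappa_j\bigr)^{-2s}.\end{aligned}$$
The last term equals $\vartheta^{-2s}R^2(\Delta t/(4\log N))^s$. Letting $\vartheta\uparrow1$ gives the upper bound on $\mathcal R_N$.

Step (ii): lower bound. Fix $t'<\Delta t/2$, and place the potentials $U_\pm$ of (20) in a longest gap, with
$$\kappa=\Bigl\lceil\sqrt{2(\log N+\log\log N)/t'}\,\Bigr\rceil .$$
The transition densities over the other gaps coincide. By Proposition 9, the $\chi^2$ divergence between the two laws of one recorded trajectory is at most $100/(N\log N)$. The total variation distance $\mathrm{TV}_N$ between the two laws of the sample therefore tends to zero.

For any $\hat b$, the parallelogram identity gives
$$\|\hat b-\nabla U_+\|^2+\|\hat b-\nabla U_-\|^2\ge2\|\nabla U_+\|^2 .$$
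Integrating against the minimum of the two sample laws, we get
$$\mathcal R_N\ge(1-\mathrm{TV}_N)\|\nabla U_+\|^2=(1+o(1))R^2\Bigl(\frac{t'}{2\log N}\Bigr)^s .$$
Let $t'\uparrow\Delta t/2$. ∎

## 4 Discussion and conclusion

### 4.1 Interpretation and limitations

The quantity $\sigma^2\Delta t/4$ is the midpoint variance of a Brownian bridge across the longest gap. The finest recoverable length scale is the corresponding standard deviation divided by $\sqrt{\log N}$. To first order, the dimension, the initial law and all shorter gaps are irrelevant. In particular, equal spacing is asymptotically optimal among schedules with a given number of times.

Some condition at spatial infinity is necessary. If $\gamma$ is smooth and vanishes at the observation times, then $X_t+\gamma(t)$ produces the same data as $X_t$ and has potential $U(t,x-\gamma(t))+\gamma'(t)\cdot x$. Periodicity excludes this ambiguity.

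The result has several limits. It does not cover confining potentials such as the quartic double well of [14], nor positions recorded only modulo $2\pi$. The threshold $s\ge d+5$ comes from the proof and is not claimed to be optimal. The $o(1)$ in the upper bound is obtained by compactness and is not effective. Algorithm 1 requires a nonconvex minimization, and we make no claim about its cost.

### 4.2 Comparison with existing estimators

The marginal densities modulo $2\pi$ are bounded above and below uniformly over $\mathcal P$. The minimax rate in the squared energy norm of [14] is therefore also $(\log N)^{-s}$. The Galerkin estimator needs only one linear solve, but by Example 1 it cannot be consistent on a fixed schedule. Algorithm 1 is consistent because it uses the pairing of successive positions, through a kernel conditional moment criterion of the kind studied in [5].

The comparison with [17] shows the role of the noise. A deterministic flow joins each starting point to one endpoint. A diffusion joins it to every endpoint, and the resulting bridges probe the drift at all velocities.

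### 4.3 Summary and extensions

On any fixed schedule, a smooth periodic time-dependent drift potential can be estimated at all times, and its minimax risk is given exactly by (2). It remains open whether a similar formula holds for non-gradient drifts, for unknown $\sigma$, or in the presence of position noise.
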